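# The Price of Not Choosing a Client in Distributed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ machines that minimize the average of $L$-smooth non-convex functions with second-order heterogeneity $\tau$ and initial gap $\Delta$. They use $R$ communication rounds, with $K$ exact oracle calls per machine in each round. The optimal rate $\Delta\tau/R+\Delta L/(KR)$ of Patel et al. is attained by selecting one machine's local iterates. We show that averaging cannot replace this selection, and neither can a large class of nonlinear rules.

Consider algorithms that treat all machines identically, use only shared randomness, and return one common point. Suppose also that they either commute with permutations of the coordinates, or are continuous and use a bounded number of random seeds. For every $M\ge2$, in sufficiently high dimension, we prove that their worst-case expected squared gradient norm is at least a constant times
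$$\frac{\Delta L}{R\log(2+L/\tau)}+\frac{\Delta L}{KR}.$$
Plain averaging of drift-corrected local steps attains this rate. Without selection, the speed-up from similarity therefore falls from $L/\tau$ to its logarithm, even if the machines exchange everything they have observed.

## 1 Introduction

Suppose that machine $m\in[M]$ holds a smooth non-convex function $F_m$, and that the machines seek an approximate stationary point of
$$F(x):=\frac1M\sum_{m=1}^M F_m(x),\qquad x\in\mathbb R^d. \tag{1.1}$$
They communicate intermittently [2]: there are $R$ rounds, and each machine makes $K$ oracle calls per round. Centralized gradient descent achieves squared gradient norm $O(\Delta L/R)$. Patel, Wang, Woodworth, Bullins and Srebro [1] showed that much more is possible when every Hessian $\nabla^2F_m$ is within $\tau$ of $\nabla^2F$. Their method CE-LGD achieves $O(\Delta\tau/R+\Delta L/(KR))$, which matches their lower bound for zero-respecting algorithms.

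CE-LGD does not average local models. It picks one machine and adopts that machine's iterates. The same device appears in BVR-L-SGD [3], in the non-convex analysis of DANE+ [4], and in the recent non-convex analysis of SCAFFOLD by Tovmasyan et al. [5]. For convex objectives, both [4] and [5] obtain linear dependence on $\tau$ with ordinary averaging.

Less is known about averaging without convexity. Luo et al. [6] replace $L$ by $L/K+\sqrt{L\tau}+\varrho$ in the rate of SCAFFOLD, but their weak-convexity parameter $\varrho$ can be as large as $L$. Jiang, Rodomanov and Stich [4] leave open whether averaging remains effective when all machines run the same local solver.

The question is also suggested by the formal model in [1]. Definition 5 there asks every machine to use the same deterministic query rule, whereas CE-LGD singles out one machine. *Can the optimal rate be reached without breaking the symmetry between machines?*

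| Algorithms | Rate for $\mathbb E\Vert\nabla F(\hat x)\Vert^2$ |
|---|---|
| Centralized gradient descent | $\frac{\Delta L}{R}$ |
| CE-LGD, and the zero-respecting lower bound [1] | $\frac{\Delta\tau}{R}+\frac{\Delta L}{KR}$ |
| Averaged local steps (Theorem 3.1) | $\frac{\Delta L}{R\log(2+L/\tau)}+\frac{\Delta L}{KR}$ |
| **Lower bound without selection**\* (Theorem 3.2) | $\frac{\Delta L}{R\log(2+L/\tau)}+\frac{\Delta L}{KR}$ |

Table 1: Rates with exact oracles and full participation, up to universal constants. \*For anonymous algorithms in high dimension that are coordinate-symmetric, or continuous with a bounded number of seeds (Section 2).

Our contributions are the following.

- We prove the lower bound in Table 1 for anonymous algorithms that commute with coordinate permutations. It holds **for every $M\ge2$**, in dimension polynomial in $M$, $R$, $L/\tau$ and $\log K$. It needs no span condition and no limit on message size.
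- We prove the same bound for **all continuous anonymous algorithms** with a bounded number of seeds, in sufficiently high dimension. A Borsuk–Ulam theorem reduces this case to the symmetric one.
- We show that **averaging attains the bound**, using only logarithmically many local steps per round.

Obstructions to symmetry breaking are classical in anonymous networks [11], and obstructions to continuous anonymous aggregation are classical in social choice [12]. In our setting the task remains solvable, and the obstruction determines its round complexity. Our hard function builds on the gated chains of Carmon et al. [10]. The use of a $p$-group orbit on which a continuous map is constant follows Dol'nikov and Karasev [13].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The symbols $\preceq$, $\succeq$ and $O(\cdot)$ hide universal constants only.

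## 2 Our Setting and the Client-Selection Baseline

We use the problem class of [1].

**Definition 1.** *A problem belongs to $\mathcal F^2_M(L,\Delta,\tau)$ if each $F_m$ is twice differentiable with $L$-Lipschitz gradient, $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$ for all $m$ and $x$, and $F(0)-\inf F\le\Delta$.*

A query $x$ by machine $m$ returns $(F_m(x),\nabla F_m(x))$. After each round, all answers become public. The *public record* is the list of the $M$ machines' answer sequences from the completed rounds.

**Definition 2.** *A deterministic algorithm on $\mathbb R^d$ is **anonymous** if:*

1. *the $k$-th query of a machine in round $r$ is a function $\mathsf Q_{r,k}$ of its own earlier answers and the public record, with the same function on every machine;*
2. *the output $\hat x$ is a function $\mathsf O$ of the final public record;*
3. *these functions are unchanged when the $M$ entries of the public record are reordered.*

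*The functions are defined on all arrays of possible answers. A randomized anonymous algorithm uses a shared random seed to choose a deterministic one.*

**Definition 3.** *An anonymous algorithm is **continuous** if, for every seed, all $\mathsf Q_{r,k}$ and $\mathsf O$ are continuous. It is **coordinate-symmetric** if, for every seed, applying one coordinate permutation to all gradients in their input applies that permutation to their output.*

With exact gradients, full participation and initial point $0$, FedAvg [7], SCAFFOLD [8] and FedLin [9] have both properties, provided they return a server iterate or an average of local iterates. This remains true with momentum or clipping, or with a coordinate-wise median or trimmed mean in place of the mean. Rules invariant under all orthogonal maps are coordinate-symmetric, even if they are discontinuous.

The following template isolates the choice between selecting and averaging.

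**Algorithm 1** (drift-corrected local steps). *Input:* a step size $\eta$ and an integer $k\le K$. Start from $x=0$ and repeat the following $\lfloor R/2\rfloor$ times.

1. Use one round to compute $\nabla F(x)$.
2. Each machine sets $w^m_0=x$ and, for $0\le i<k$, computes
$$w^m_{i+1}=w^m_i-\eta\big(\nabla F_m(w^m_i)-\nabla F_m(x)+\nabla F(x)\big).$$
3. Use a second round to form $\bar w_0,\dots,\bar w_k$ in one of two ways.
   - **Select:** $\bar w_i=w_i^{\tilde m}$ for a single machine $\tilde m$.
   - **Average:** $\bar w_i=\frac1M\sum_m w_i^m$.
4. Store $\bar w_0,\dots,\bar w_{k-1}$ and set $x=\bar w_k$.

*Output* a uniformly random stored point, or $0$ if $R=1$.

With a random $\tilde m$, the Select option is CE-LGD up to its initialization. Its guarantee does not depend on how $\tilde m$ is chosen.

**Theorem 2.1** (essentially [1, Theorem 3.1(b)]). *On $\mathcal F_M^2(L,\Delta,\tau)$, the Select option with $k=K$, $\eta=1/(2\max\{L,K\tau\})$ and any selection rule satisfies*
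$$\mathbb E\|\nabla F(\hat x)\|^2\preceq\frac{\Delta\tau}{R}+\frac{\Delta L}{KR}.$$

We recall the short proof in Appendix C. The theorem explains the hypotheses of our lower bound. Always selecting machine 1 gives continuous, coordinate-symmetric rules, so anonymity is needed. Selecting the lexicographically smallest trajectory is anonymous, so some condition such as Definition 3 is needed too.

## 3 Averaging and Its Min-max Optimality

We first record what averaging achieves.

**Theorem 3.1.** *Let $0<\tau\le 2L$ and $\eta=1/(2L)$. Let $k$ be the largest integer in $[K]$ with $3^k\le L/(10\tau)$, or $k=1$ if there is none. On $\mathcal F_M^2(L,\Delta,\tau)$, the Average option satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\preceq\frac{\Delta L}{R\log(2+L/\tau)}+\frac{\Delta L}{KR}.$$
*This algorithm is anonymous, continuous and coordinate-symmetric, and its seed takes at most $KR$ values.*

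The proof, in Appendix C, stops the local steps before the trajectories can separate. One might hope to do better by stabilizing the trajectories, by searching locally for a canonical point, or by aggregating nonlinearly. Our main result rules this out.

**Theorem 3.2.** *Let $M\ge2$, $K,R\ge1$, $L,\Delta>0$ and $0<\tau\le2L$. Consider an anonymous algorithm on $\mathbb R^d$ that satisfies one of the following:*

*(a) it is coordinate-symmetric and $d\ge d_1$, where $d_1$ is bounded by a polynomial in $M$, $R$, $L/\tau$ and $\log K$;*

*(b) it is continuous, its seed takes at most $S$ values, and $d\ge d_2$, where $d_2=d_2(M,K,R,L/\tau,S)$ is finite.*

*Then there is a problem in $\mathcal F_M^2(L,\Delta,\tau)$ on which*
$$\mathbb E\|\nabla F(\hat x)\|^2\succeq\frac{\Delta L}{R\log(2+L/\tau)}+\frac{\Delta L}{KR}.$$

The two theorems determine the min-max rate, up to universal constants, in class (a) and in class (b) with $S\ge KR$.

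We prove Theorem 3.2 in Appendix B. Here is the idea for $M=2$. The two functions are mirror images of each other, so a symmetric algorithm must return a point on the mirror. The objective has $R+1$ stages, and it has no stationary point on the mirror until every stage is complete.

A stage consists of parallel chains. Each chain doubles a label $\ell\approx\log(L/\tau)$ times, and the labels are positions on a long curve that looks the same everywhere. The stage uses $O(\ell)$ of the function gap, and its exit lies on the mirror. Each machine sees chains centered at its own labels, whose initial offsets from the mirror are at most about $2^{-\ell}$. After $\ell$ doublings, the nonzero offsets have constant size. A machine working alone then faces exponentially many candidates for the exit, so each stage costs a round.

A general continuous algorithm need not respect the mirror. We show that in high dimension, some embedding of the instance forces it to.

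### 3.1 Consequences for Communication Complexity

Take $K\ge L/\tau$ and target $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$. Selection needs $O(1+\Delta\tau/\epsilon)$ rounds. In the worst case over the dimension, the algorithms in Theorem 3.2 need
$$R\succeq\frac{\Delta L}{\epsilon\log(2+L/\tau)}.$$
For example, put $T=\Delta L/\epsilon\ge2$ and $\tau=L/T$. Then selection needs a constant number of rounds, while these algorithms need order $T/\log T$.

For local solvers within Definitions 2 and 3, this answers the question of [4] negatively in the worst case. It also shows that an averaging guarantee with coefficient $L/K+\sqrt{L\tau}+\varrho$ cannot hold with $\varrho$ removed. The same is true with any $L^{1-a}\tau^a$, $a>0$, in place of $\sqrt{L\tau}$.

## 4 Discussion and Open Problems

The selection step of CE-LGD is responsible for all but a logarithmic part of its advantage over centralized methods. The proof of our logarithmic term is unchanged if the oracle also returns Hessians, because the gates hiding later stages vanish together with all their derivatives. Hessian-vector products, as in Appendix E of [1], therefore do not remove this term.

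The requirement of a common, symmetric output matters. Our construction excludes stationary points only on the symmetric subspace. Returning one machine's local iterate is a form of selection and lies outside the theorem, as do private coins and client sampling.

Two questions remain. First, our proof gives no explicit bound on $d_2$, and we do not know whether polynomial dimension suffices for continuous algorithms. Second, part (b) does not cover a number of seeds that grows with the dimension, such as shared Gaussian perturbations. It would be interesting to know how much shared randomness a continuous anonymous algorithm needs to recover the rate of CE-LGD.

## References

[1] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

[2] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

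[3] T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

[4] X. Jiang, A. Rodomanov, S. U. Stich. Federated optimization with doubly regularized drift correction. *ICML*, 2024.

[5] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663, 2026.

[6] R. Luo, S. U. Stich, S. Horváth, M. Takáč. Revisiting LocalSGD and SCAFFOLD: improved rates and missing analysis. *AISTATS*, 2025.

[7] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[8] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.

[9] A. Mitra, R. Jaafar, G. J. Pappas, H. Hassani. Linear convergence in federated learning: tackling client heterogeneity and sparse gradients. *NeurIPS*, 2021.

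[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[11] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[12] G. Chichilnisky. Social choice and the topology of spaces of preferences. *Advances in Mathematics* 37, 1980.

[13] V. L. Dol'nikov, R. N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geometric and Functional Analysis* 21, 2011.

[14] T. Bartsch, M. Clapp, D. Puppe. A mountain pass theorem for actions of compact Lie groups. *Journal für die reine und angewandte Mathematik* 419, 1991.

## A Additional Definitions and Cited Results

A *frame* is a matrix $U\in\mathbb R^{d\times N}$ with $U^\top U=I$. For a prime $p$, a finite *$p$-group* is a group whose order is a power of $p$. We use the Borsuk–Ulam property of such groups in the form given in [13]; see also [14].

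**Fact A.1.** *Let $G$ be a finite $p$-group and $V$ a finite-dimensional real representation of $G$. There is an integer $\kappa(G,V)$ with the following property. If $G$ acts freely on a $\kappa(G,V)$-connected space $X$, then every continuous equivariant map $X\to V$ takes some value that is fixed by $G$.*

**Corollary A.2.** *Let $G\subset O(N)$ be a finite $p$-group and let $q\ge1$. For all $d$ sufficiently large in terms of $G$, $N$ and $q$, every continuous map $\Theta$ from frames to $\mathbb R^q$ is constant on some orbit $\{U_0g:g\in G\}$.*

*Proof.* The space of frames is $(d-N-1)$-connected, and $G$ acts freely on it by $U\mapsto Ug^{-1}$. The map $U\mapsto(\Theta(Ug))_{g\in G}$ is equivariant when $G$ permutes the $|G|$ entries by left translation. The fixed vectors are the constant tuples, so Fact A.1 applies. ∎

We also use the serial lower bound for randomized algorithms.

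**Fact A.3** ([10, Theorem 2 and its proof]). *For every $T\ge1$ there is a distribution over infinitely differentiable $L$-smooth functions with $F(0)-\inf F\le\Delta$, in dimension polynomial in $T$, with the following property. For any randomized first-order algorithm, with probability at least $1/2$, each of its first $T$ queries $x$ has $\|\nabla F(x)\|^2\succeq\Delta L/T$.*

## B Proof of the Lower Bound

Fix a prime $p$ dividing $M$, and put
$$\ell=\lceil\log_2(2+L/\tau)\rceil+\ell_0.$$
The integer $\ell_0\ge2$ is a sufficiently large universal constant. The constants $B,\gamma,C_1,c_0$ below depend on neither $\ell_0$ nor $p$.

### B.1 Embedding the labels

Index $a\in\mathbb R^p$ by $\mathbb Z_p$. Write $|a|^2=\frac1p\sum_i a_i^2$ and $(\sigma a)_i=a_{i-1}$. Let $W$ be the span of the vectors $(\cos(2\pi i/p))_i$ and $(\sin(2\pi i/p))_i$. It has dimension one or two, it is $\sigma$-invariant, and every $t\in W$ satisfies
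$$\sum_{m\in\mathbb Z_p}\sigma^mt=0,\qquad \|t\|_\infty\le\sqrt2\,|t|. \tag{B.1}$$
Integrals over $W$ use the Lebesgue measure of the norm $|\cdot|$.

Let $P=2^{\ell+3}$, and let $Q$ be the smallest power of $p$ for which $h:=P/Q\le4^{-\ell}$. Fix a smooth function that is supported in $[0,4]$ and equals the identity on $[1/2,5/2]$. Let $\chi$ be its $P$-periodization. Define
$$\phi(a)_{i,z}=\sqrt{h/p}\;\chi(a_i-zh),\qquad (i,z)\in\mathbb Z_p\times\mathbb Z_Q.$$
For $u\in(h\mathbb Z)^p$, define coordinate permutations of $\mathbb R^{pQ}$ by $(\sigma y)_{i,z}=y_{i-1,z}$ and $(T_uy)_{i,z}=y_{i,z-u_i/h}$. Then
$$\sigma\phi(a)=\phi(\sigma a),\qquad T_u\phi(a)=\phi(a+u). \tag{B.2}$$

**Lemma 1.** *There is a universal $B\ge1$ such that:*

*i. $\|\phi(a)\|\le B$, $\ \|\phi(a)-\phi(a')\|\le B|a-a'|$, and $\|\phi(a)-\phi(0)-D\phi(0)a\|\le B\|a\|_\infty^2$.*

*ii. If $a-a'\in W$ and $|a-a'|\le2^{\ell+1}+2$, then $\|\phi(a)-\phi(a')\|\ge\frac16\min\{1,|a-a'|\}$.*

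*Proof.* Row $i$ of $\sqrt p\,\phi(a)$ depends only on $a_i$. This row and its first two derivatives have at most $5/h$ nonzero entries, each of size $O(\sqrt h)$. This gives (i).

For (ii), let $\delta_i=|a_i-a_i'|$. By (B.1), $\delta_i\le P/2$. Assume $a_i\ge a_i'$ without loss of generality.

- If $\delta_i\le1$ and $a_i-zh\in[3/2,2]$ modulo $P$, the two values of $\chi$ differ by $\delta_i$.
- If $\delta_i>1$ and $a_i-zh\in[1/2,1]$ modulo $P$, then $\chi(a_i'-zh)=0$, so they differ by at least $1/2$.

Each case covers at least $1/(4h)$ values of $z$. Hence row $i$ of $\sqrt p\,(\phi(a)-\phi(a'))$ has norm at least
$$\tfrac14\min\{1,\delta_i\}\ge\frac{\delta_i}{4\max\{1,\sqrt2\,|a-a'|\}}.$$
Taking the root mean square over $i$ proves (ii). ∎

### B.2 The hard functions

Put $\gamma=1/(20000B)$. Fix smooth nonnegative functions $\alpha,\beta,H$ on $[0,\infty)$ as follows:

- $\alpha$ is nonincreasing, equals $1$ on $[0,\gamma^2/4]$, and vanishes on $[\gamma^2,\infty)$.
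- $\beta$ is nonincreasing and compactly supported, with $\beta'=-1$ on $[0,16B^2]$.
- $H$ is nondecreasing, vanishes on $[0,4B^2]$, and has $H'=1$ on $[9B^2,\infty)$.

Let $\rho(t)=\alpha(\gamma^24^{-\ell}|t|^2)$. It equals $1$ for $|t|\le2^{\ell-1}$, vanishes for $|t|\ge2^\ell$, and is $O(2^{-\ell})$-Lipschitz. For $0\le j\le\ell$, let $\omega_j=\max\{1,\ell2^{j-\ell}\}$. Then
$$\omega_0=1,\qquad\omega_\ell=\ell,\qquad\omega_{j-1}\le\omega_j\le2\omega_{j-1},\qquad\sum_j\omega_j\le4\ell.$$

A *chain* has blocks $y_0,\dots,y_\ell\in\mathbb R^{pQ}$. Its reward with offset $u\in(h\mathbb Z)^p$ is
$$
\begin{aligned}
f_u(y)={}&\beta\big(\|y_0-\phi(u)\|^2\big)\\
&+\sum_{j=1}^{\ell}\omega_j\int_W\rho(t)\,
\alpha\big(\|y_{j-1}-\phi(2^{j-1}u+t)\|^2\big)\,
\beta\big(\|y_j-\phi(2^ju+2t)\|^2\big)\,dt.
\end{aligned}\tag{B.3}
$$
We call the $j$-th summand *link $j$*. If block $j-1$ is near $\phi(a)$, this link attracts block $j$ towards $\phi(2a)$.

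There are $R+1$ stages, each with
$$n=\big\lceil8\ln\big(2(KR+1)(R+1)\big)\big\rceil$$
chains. Thus $x\in\mathbb R^N$, where $N=(R+1)n(\ell+1)pQ$, has blocks $x_{r,\nu,j}$ indexed by stage $r$, chain $\nu$ and level $j$. Put $y_{r,\nu,j}=\sqrt n\,x_{r,\nu,j}/\omega_j$. For an array of offsets $s=(s_{r,\nu})$, define
$$A_{r,s}(x)=\frac1n\sum_\nu f_{s_{r,\nu}}(y_{r,\nu}),\qquad
D_r(x)^2=\frac1n\sum_\nu\|y_{r,\nu,\ell}-\phi(0)\|^2.$$
The *gates* are $\Gamma_0=1$ and $\Gamma_r=\alpha(D_r^2)$. Finally, set
$$\Phi_s^{(r)}(x)=-\sum_{i=1}^r\Gamma_{i-1}(x)A_{i,s}(x)
+\frac1n\sum_{i=1}^{R+1}\sum_{\nu,j}\omega_j^2H\big(\|y_{i,\nu,j}\|^2\big),
\qquad\Phi_s=\Phi_s^{(R+1)}.$$
We call the last sum the *regularizer*, and write $\nabla_r$ for the gradient in the $x$-coordinates of stage $r$.

**Symmetries.** Let $\sigma$ act on all blocks and on all offsets simultaneously. For an offset array $e$, let $T_e$ act on block $(r,\nu,j)$ as $T_{2^je_{r,\nu}}$. The maps $T_e$ commute, satisfy $T_e^Q=I$, and obey $\sigma T_e\sigma^{-1}=T_{\sigma e}$. Together with $\sigma$, they therefore generate a finite $p$-group $G$ of coordinate permutations of $\mathbb R^N$.

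By (B.2) and the substitution $t\mapsto\sigma t$,
$$\Phi^{(r)}_{\sigma s}(\sigma x)=\Phi_s^{(r)}(x),\qquad D_r(\sigma x)=D_r(x). \tag{B.4}$$
If $e$ is supported on a single stage $r'\ge r$, then also
$$\Phi^{(r)}_{s+e}(T_ex)=\Phi_s^{(r)}(x). \tag{B.5}$$
Indeed, $A_{r',s+e}(T_ex)=A_{r',s}(x)$, the regularizer is invariant, and $\Gamma_{r'}$ does not occur in $\Phi^{(r)}$. When $r'>r$, the function $\Phi_s^{(r)}$ does not depend on the offsets of stage $r'$ at all.

**Admissible offsets.** Fix $v\in W$ with $|v|=1$. Let $u_*$ be $2^{-\ell}v$ rounded to the lattice $(h\mathbb Z)^p$, so that
$$\|2^ju_*-2^{j-\ell}v\|_\infty\le2^{-\ell}\qquad(0\le j\le\ell). \tag{B.6}$$
Call $s$ *admissible* if each of its entries is $0$ or of the form $\sigma^mu_*$.

**Lemma 2.** *There is a universal $C_1$ such that, for all admissible $s$, all $x$ and all $r$:*

*i. $\Phi_s(0)\le0$, $\ \Phi_s(x)\ge-C_1(R+1)\ell$, and $\|\nabla^2\Phi_s(x)\|\le C_1$.*

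*ii. $\|\nabla^2(\Phi_s-\Phi_0)(x)\|\le C_12^{-\ell}$ and $\|\nabla_r(\Phi_s-\Phi_0)(x)\|\le C_1\sqrt\ell\,2^{-\ell}$.*

*Proof.* Consider link $j$ with an admissible offset $u$. By (B.6) we can write $2^{j-1}u=t_0+e_0$, with $t_0\in W$, $|t_0|\le1$ and $\|e_0\|_\infty\le2^{-\ell}$. After translating $t$, the integrand is
$$\rho(t-t_0)\,\alpha\big(\|y_{j-1}-\phi(t+e_0)\|^2\big)\,\beta\big(\|y_j-\phi(2t+2e_0)\|^2\big).$$
The integrand and its first two derivatives in $y$ are $O(1)$. They differ by $O(2^{-\ell})$ from their values at $t_0=e_0=0$.

For fixed $y$, they vanish unless $|t|\le2^\ell+1$ and $\|y_{j-1}-\phi(t+e_0)\|\le\gamma$. By Lemma 1(ii), this set of $t$ has diameter at most $12\gamma$, so its measure is $O(1)$. Hence the integral and its first two derivatives are $O(1)$, and they are within $O(2^{-\ell})$ of those for $u=0$. The first term of (B.3) satisfies the same bounds, because $|u|=O(2^{-\ell})$.

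Now use the variables $\omega_jy_j=\sqrt n\,x_j$. In these variables, link $j$ has value $O(\omega_j)$, and its gradient and Hessian are $O(1)$. Each block occurs in at most two terms. So $f_u$ has value $O(\ell)$, gradient $O(\sqrt\ell)$ and Hessian $O(1)$. The factors $1/n$ and $\sqrt n$ give the same three bounds for $A_{r,s}$ as a function of $x$. For $A_{r,s}-A_{r,0}$, each bound gains a factor $2^{-\ell}$.

Since $\omega_\ell=\ell$, each gate has value at most $1$, gradient $O(1/\ell)$ and Hessian $O(1/\ell^2)$. By the product rule, $\Gamma_{r-1}A_{r,s}$ has value $O(\ell)$, gradient $O(\sqrt\ell)$ and Hessian $O(1)$. Differences again gain a factor $2^{-\ell}$. Each stage occurs in at most two such products.

The regularizer is nonnegative, vanishes at $0$, has Hessian $O(1)$ and does not depend on $s$. All the claims follow. ∎

The next lemma says that an unfinished symmetric point is never stationary.

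**Lemma 3.** *There is a universal $c_0>0$ such that, if $\sigma x=x$ and $D_{R+1}(x)\ge\gamma$, then $\|\nabla_r\Phi_0(x)\|\ge c_0$ for some $r$.*

*Proof.* **Only small labels are active.** Suppose that $\sigma y=y$, $|t|\le2^\ell$ and $\|y-\phi(t)\|\le\gamma$. Then $\|\phi(t)-\phi(\sigma^mt)\|\le2\gamma$ for every $m$. Lemma 1(ii) gives $|t-\sigma^mt|\le12\gamma$. Averaging over $m$ and using (B.1), we get $|t|\le12\gamma$.

**The forces on a block do not cancel.** Fix a block $y=y_{r,\nu,j}$ and let $g=\sqrt n\,\nabla_{x_{r,\nu,j}}\Phi_0(x)$. Since $\alpha$ and $\beta$ are nonnegative and nonincreasing, differentiation gives
$$g=\int_W\big(y-\phi(t)\big)\,\mu(dt)+2\omega_jH'(\|y\|^2)\,y$$
for a finite nonnegative measure $\mu$. Link $j+1$ contributes mass at its active labels, and link $j$ at the doubles of its active labels. The first term of (B.3), when $j=0$, and the gate, when $j=\ell$, contribute atoms at $0$.

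Thus $\mu$ is supported on $|t|\le24\gamma$. It is $\sigma$-invariant because all blocks are fixed by $\sigma$, so $\int t\,\mu(dt)=0$ by (B.1). The Taylor bound in Lemma 1(i) now gives
$$\Big\|\int\big(\phi(t)-\phi(0)\big)\mu(dt)\Big\|\le2B(24\gamma)^2\mu(W)\le\frac\gamma{16}\,\mu(W).$$

Put $\delta=\|y-\phi(0)\|$. Wherever $H'\ne0$ we have $\|y\|\ge2B$, and then $\langle y,y-\phi(0)\rangle\ge\|y\|^2/2\ge2\delta^2/9$. Taking the inner product of $g$ with $y-\phi(0)$, we obtain
$$\|g\|\ge\Big(\tfrac12\mu(W)+\tfrac49H'(\|y\|^2)\Big)\delta\qquad\text{whenever }\delta\ge\gamma/8. \tag{B.7}$$

The bracket is at least a universal constant $c_1>0$ in each of two cases:

1. $\|y\|\ge3B$;
2. $\Gamma_{r-1}=1$, and either $j=0$ or $\|y_{r,\nu,j-1}-\phi(0)\|\le\gamma/4$.

In case 1, $H'=1$. In case 2 we may assume $\|y\|<3B$, so $\beta'=-1$ at every relevant argument. If $j=0$, the first term of (B.3) contributes mass $2$. If $j\ge1$, then $\rho=\alpha=1$ in link $j$ for all $|t|\le\gamma/(4B)$, and these labels contribute a constant mass.

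**Small gradients open the gates.** Suppose $\Gamma_{r-1}=1$. Let $g_\nu$ be $\sqrt n$ times the norm of the gradient in the coordinates of chain $(r,\nu)$. Then $\frac1n\sum_\nu g_\nu^2=\|\nabla_r\Phi_0(x)\|^2$.

If $g_\nu<c_1\gamma/8$, then (B.7), case 2 and induction on $j$ put every block of the chain within $\gamma/8$ of $\phi(0)$. If $g_\nu\ge c_1\gamma/8$, then case 1 gives
$$\|y_{r,\nu,\ell}-\phi(0)\|\le\max\{4B,\,g_\nu/c_1\}=O(g_\nu).$$
Taking the root mean square over the chains, we get $D_r(x)\le\gamma/8+C\|\nabla_r\Phi_0(x)\|$ for a universal $C$.

Set $c_0=\gamma/(4C)$. If every stage gradient were smaller than $c_0$, induction from $\Gamma_0=1$ would give $D_r\le\gamma/2$ and $\Gamma_r=1$ for all $r\le R+1$. This contradicts $D_{R+1}\ge\gamma$. ∎

### B.3 Making the algorithm symmetric

Choose a code $\mathcal C\subset\{0,1\}^n$ with pairwise Hamming distances at least $n/4$ and
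$$|\mathcal C|\ge e^{n/8}\ge2(KR+1)(R+1).$$
A greedy choice works, since by Hoeffding's inequality a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the cube. For $b\in\mathcal C^{R+1}$, define $s(b)_{r,\nu}=b_{r,\nu}u_*$.

Split the machines into $p$ equal groups, called *types*. Given a frame $U$, a machine of type $m\in\mathbb Z_p$ holds the function
$$x\mapsto\Phi_{\sigma^ms(b)}(U^\top x). \tag{B.8}$$
We rescale these functions at the end. Rescaling queries and answers by fixed scalars preserves Definitions 2 and 3, so we may work with (B.8) until then.

In the *truncated run* for $(U,b)$, the answers in round $r$ come from $\Phi^{(r)}$ instead of $\Phi$. For a fixed seed, let $q^m_{r,k}(U,b)$ be the queries of type $m$ in this run, and let $\hat x(U,b)$ be the output.

By (B.4), replacing $U$ by $U\sigma^m$ only permutes the types. Anonymity therefore gives
$$q^m_{r,k}(U,b)=q^0_{r,k}(U\sigma^m,b),\qquad\hat x(U\sigma,b)=\hat x(U,b). \tag{B.9}$$

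**Lemma 4.** *In case (a) with $d\ge N$, and in case (b) with $d$ sufficiently large, there is a frame $U_0$ with the following property. For every seed and every $b$, the vectors*
$$\xi_{r,k}(b):=U^\top q^0_{r,k}(U,b),\qquad\hat\xi(b):=U^\top\hat x(U,b)$$
*are the same for all $U$ in the orbit $U_0G$.*

*Proof.* In case (a), let $U_0$ be the inclusion of the first $N$ coordinates. For $g\in G$ we have $U_0g=\tilde gU_0$, where $\tilde g$ is a coordinate permutation of $\mathbb R^d$. By coordinate symmetry and induction over the queries, replacing $U_0$ by $\tilde gU_0$ multiplies every query and the output by $\tilde g$. The displayed vectors are therefore unchanged.

In case (b), let $\Theta(U)$ list these vectors for all seeds, all $b$, all queries and the output. The map $\Theta$ is continuous. It has at most $S|\mathcal C|^{R+1}(KR+1)N$ coordinates, and this number does not depend on $d$. Corollary A.2 gives $U_0$. ∎

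From now on we use the frame $U_0$. Lemma 4 and (B.9) imply
$$U_0^\top q^m_{r,k}(U_0,b)=\sigma^m\xi_{r,k}(b),\qquad\sigma\hat\xi(b)=\hat\xi(b). \tag{B.10}$$

### B.4 Each stage costs one round

**Lemma 5.** *Fix a seed and draw $b$ uniformly from $\mathcal C^{R+1}$. With probability at least $1/2$, the truncated run for $(U_0,b)$ coincides with the true run on (B.8), and $D_{R+1}(\hat\xi(b))\ge\gamma$.*

*Proof.* Fix a query $(r,k)$ and a stage $r'\ge r$. Let $b$ and $b'$ differ only in stage $r'$, and put $e=s(b')-s(b)$. Compare the truncated runs for $(U_0,b)$ and $(U_0T_e^{-1},b')$.

Before round $r$, stage $r'$ enters only through the regularizer, which is invariant under $T_e$. So every machine has the same oracle in both runs during those rounds. In round $r$, type $0$ still has the same oracle, by (B.5). Its queries in round $r$ therefore agree in the two runs. Both frames lie in $U_0G$, so Lemma 4 gives
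$$\xi_{r,k}(b')=T_e\,\xi_{r,k}(b).$$
In other words, $T_{s(b)}^{-1}\xi_{r,k}(b)$ does not depend on the codeword $b_{r'}$.

Fix all the other codewords. Let $z_1,\dots,z_n$ be the level-$\ell$ $y$-blocks of this vector in stage $r'$. By (B.2),
$$D_{r'}(\xi_{r,k}(b))^2=\frac1n\sum_\nu\big\|z_\nu-\phi(-2^\ell b_{r',\nu}u_*)\big\|^2.$$
By Lemma 1 and (B.6), when $\ell_0$ is large enough,
$$\|\phi(0)-\phi(-2^\ell u_*)\|\ge\tfrac16-B2^{-\ell}\ge\tfrac18.$$
The target arrays of two distinct codewords are thus at root-mean-square distance at least $1/16>2\gamma$. At most one value of $b_{r'}$ can make $D_{r'}<\gamma$, so this event has probability at most $1/|\mathcal C|$.

The same argument applies to the output, with $r=r'=R+1$. By a union bound, with probability at least $1/2$,
$$D_{r'}(\xi_{r,k}(b))\ge\gamma\quad\text{for all }k\text{ and }r'\ge r,\qquad D_{R+1}(\hat\xi(b))\ge\gamma.$$
By (B.4) and (B.10), the bounds on the queries hold for every type.

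So at each query in round $r$, all gates $\Gamma_{r'}$ with $r'\ge r$ vanish together with their derivatives. The oracles of $\Phi^{(r)}$ and $\Phi$ agree at these points. By induction over the queries, the two runs coincide. ∎

### B.5 Proof of Theorem 3.2

Put $\lambda^2=\Delta/(L(R+1)\ell)$, and give each machine of type $m$ the function
$$F_m(x)=\frac{L\lambda^2}{C_1}\,\Phi_{\sigma^ms(b)}(U_0^\top x/\lambda).$$
By Lemma 2, each $F_m$ is $L$-smooth, the average satisfies $F(0)-\inf F\le\Delta$, and
$$\|\nabla^2F_m-\nabla^2F\|\le2L\,2^{-\ell}\le\tau.$$
The problem therefore belongs to $\mathcal F_M^2(L,\Delta,\tau)$ for every $b$.

On the event of Lemma 5, the point $\hat\xi(b)$ is fixed by $\sigma$ and has $D_{R+1}\ge\gamma$. Lemma 3 gives a stage $r$ with $\|\nabla_r\Phi_0(\hat\xi(b))\|\ge c_0$. Choose $\ell_0$ so that $C_1\sqrt\ell\,2^{-\ell}\le c_0/2$. By Lemma 2(ii), the average of the functions $\Phi_{\sigma^ms(b)}$ then has gradient norm at least $c_0/2$ at $\hat\xi(b)$. Hence
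$$\|\nabla F(\hat x)\|^2\ge\Big(\frac{L\lambda c_0}{2C_1}\Big)^2\succeq\frac{\Delta L}{R\log(2+L/\tau)}.$$

For every seed, this holds for at least half of the choices of $b$. So for some fixed $b$ it holds with probability at least $1/2$ over the seed. This proves the first term. Since $Q\le8p\cdot8^\ell$, the dimension needed for it in case (a) is
$$N=O\big(p^2R\log(2KR)\,(2+L/\tau)^4\big).$$

The second term matters only when $K\le\log(2+L/\tau)$. In that case, give all machines the same function. By anonymity they make identical queries, so the algorithm is a serial one with $KR$ queries. Apply Fact A.3 with $T=KR+1$, counting the output as a query and padding with unused coordinates. This gives the bound $\Delta L/(KR)$ in dimension polynomial in $R$ and $\log(2+L/\tau)$.

The larger of the two terms is at least half their sum, which completes the proof. ∎

## C Proofs of the Upper Bounds

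Both proofs use that $\nabla F_m-\nabla F$ is $\tau$-Lipschitz. If $R=1$, both follow from $\|\nabla F(0)\|^2\le2\Delta L$, so assume $R\ge2$.

**Proof of Theorem 3.1.** Fix one iteration, starting at $x$. Let $w_0=x$ and $w_{i+1}=w_i-\eta\nabla F(w_i)$ be exact gradient descent, and put $E=\sum_{i<k}\|\nabla F(w_i)\|^2$. For $\eta=1/(2L)$ and $i\le k$,
$$F(w_k)\le F(x)-\frac{3E}{8L},\qquad\|w_i-x\|\le\eta\sqrt{kE},\qquad\|\nabla F(w_k)\|\le\tfrac32\sqrt E.$$

The local iterates satisfy
$$\|w^m_{i+1}-w_{i+1}\|\le\tfrac32\|w_i^m-w_i\|+\eta\tau\|w_i-x\|.$$
If $k=1$, they coincide with gradient descent. Otherwise $k(3/2)^k\le3^k\le L/(10\tau)$, and the recursion gives
$$\|w_i^m-w_i\|\le2(3/2)^k\eta^2\tau\sqrt{kE}\le\frac1{20L}\sqrt{E/k}\qquad(i\le k).$$
In both cases, $\|\bar w_i-w_i\|\le\sqrt{E/k}/(20L)$. By smoothness,
$$F(\bar w_k)\le F(x)-\frac EL\Big(\frac38-\frac3{40}-\frac1{800}\Big)\le F(x)-\frac E{4L},
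\qquad\sum_{i<k}\|\nabla F(\bar w_i)\|^2\le2E.$$

Summing over the iterations gives $\mathbb E\|\nabla F(\hat x)\|^2\le8\Delta L/(k\lfloor R/2\rfloor)$. Since $k\succeq\min\{K,\log(2+L/\tau)\}$, the rate follows. The algorithm's rules are linear, with scalar coefficients that are the same for all machines, and its only randomness is the output index. This proves the remaining claims. ∎

**Proof of Theorem 2.1.** Let $w_i$ be the selected machine's iterates and $v_i$ its update directions. Then $\|v_i-\nabla F(w_i)\|\le\tau\|w_i-x\|$, so
$$\sum_{i<K}\|v_i-\nabla F(w_i)\|^2\le\tau^2\eta^2K^2\sum_{i<K}\|v_i\|^2\le\frac14\sum_{i<K}\|v_i\|^2.$$
Since $\eta\le1/(2L)$, smoothness gives
$$F(w_{i+1})\le F(w_i)-\frac\eta2\|\nabla F(w_i)\|^2-\frac\eta4\|v_i\|^2+\frac\eta2\|v_i-\nabla F(w_i)\|^2.$$
Summing over all steps and iterations yields $\mathbb E\|\nabla F(\hat x)\|^2\le2\Delta/(\eta K\lfloor R/2\rfloor)$, which is the stated rate. ∎
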